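# Large-Scale Parametric Portfolio Optimization in Smoothed Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an algorithm that traces the exact mean-variance efficient frontier of a factor model in expected time nearly linear in the number of securities, provided that the expected returns and the right-hand sides of the constraints carry some noise. The problem may include bounds, piecewise linear transactions costs, a turnover limit, general linear constraints, and Perold's linearization of minimum trading sizes. With \(n\) securities, \(k\) factors and constraints, normalized data and a fixed noise level, all corner portfolios with risk-reward parameter in \([\lambda_0,\lambda_1]\) are obtained, in incremental form, in \(O(k^{9/2}n\log^2 n)\) expected arithmetic operations, up to factors logarithmic in \(\lambda_1/\lambda_0\) and in the size of the data. Existing parametric methods spend order \(n\) operations on each corner. The covariance and constraint matrices are not perturbed, and no condition number enters the bound. Noise in the expected returns alone is shown to be insufficient.

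(FINANCE; PORTFOLIO; PARAMETRIC QUADRATIC PROGRAMMING; SMOOTHED ANALYSIS)

## 1. Introduction

This paper concerns the effort needed to compute the efficient frontier of a large portfolio problem. Perold (1984) showed how to build factor models, transactions costs and turnover limits into the parametric algorithm of Markowitz (1956) and Wolfe (1959). His aim was an effort that grows linearly with the number \(n\) of securities. His method achieves this for one pivot, but the number of pivots also grows. Between \(n=50\) and \(n=502\), his tables show a rise from 170 to 945 pivots, and from 0.07 to 0.37 seconds per pivot. A frontier with order \(n\) corners thus costs order \(n^2\).

We show that under perturbation the cost of the whole computation can be made nearly linear. There are two main ideas.

* A random sample of \(O(k)\) optimality conditions can vouch for a constant fraction of the others. This yields a ratio test whose total cost is governed by the *relative* changes in the slacks of those conditions.
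* Each slack is, up to a constant, a directional derivative of a single convex function. This bounds the relative changes without any assumption on conditioning.

The problem, the assumptions and the result are stated in §§1.1–1.4, and earlier work is reviewed in §1.5. The algorithm is given in §2 and its ratio test in §3. Minimum trading sizes are treated in §4, and the count of operations is completed in §5.

### 1.1. Statement of the Problem

Given \(0<\lambda_0<\lambda_1\), solve for every \(\lambda\in[\lambda_0,\lambda_1]\)

\[
\begin{aligned}
\text{minimize: }& g(x)+\tfrac12|y|^2-\lambda r(x)\\
\text{subject to: }& Ax+By=b,\qquad h(x)\le\tau,\qquad l\le x\le u .
\end{aligned}\tag{1}
\]

Here \(x\in R^n\), \(y\in R^t\), and the bounds \(l_i<u_i\) are finite. We write \(c=(b,\tau)\in R^k\) and assume \(t\le k\le n\).

The functions \(g=\sum g_i(x_i)\), \(-r=-\sum r_i(x_i)\) and \(h=\sum h_i(x_i)\) are convex and continuous. *Breakpoints*, which include \(l_i\) and \(u_i\), divide \([l_i,u_i]\) into at most \(\nu\) *pieces*. On each piece \(r_i\) and \(h_i\) are affine, and \(g_i\) is either strictly convex quadratic (a *curved* piece) or affine (a *linear* piece). At each interior breakpoint at least one of the three slopes jumps.

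As in Perold (1984), the slack of the constraint \(h(x)\le\tau\) is carried as a security, say the \(n\)th. It has a zero column in \(A\), and

\[
l_n=0,\qquad g_n=0,\qquad h_n(x_n)=x_n,\qquad r_n(x_n)=\mu_nx_n\quad(\mu_n>0).
\]

Its upper bound is too large ever to be attained by a feasible point. If the problem has no such constraint, then \(h\), \(\tau\), this security and the multiplier \(\rho\) below are omitted.

### 1.2. Interpretation

Suppose the covariance matrix is \(D+G^TG\), with \(D\) diagonal and nonnegative and \(G\) a \(t\times n\) matrix of loadings. Put \(g_i(x_i)=\frac12D_{ii}x_i^2-d_ix_i\), and include \(Gx-y=0\) among the equations. Then (1) is Perold's sparse formulation, with \(k=m+t+1\) when there are \(m\) further equations. The function \(r\) is expected return net of transactions costs, and \(h\) is turnover plus its slack. The return \(\mu_n\) acts as a small proportional fee on turnover. Slacks of other inequalities also count as securities.

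### 1.3. Model of the Data

Write \(r_i(x_i)=\mu_ix_i-\chi_i(x_i)\), where \(\chi_i\) is the transactions cost. Only \(\mu\) and \(c\) are random, and all other data may be chosen by an adversary. For some \(\varphi,\psi\ge1\) we assume:

**(A1)** The \(\mu_i\) are independent, with densities at most \(\varphi\).

**(A2)** The vector \(c\) is independent of \(\mu\) and uniform on an axis-parallel cube of side \(1/\psi\). Problem (1) is feasible throughout this cube.

**(A3)** For all possible \(\mu\) and \(c\), the entries of \(A\) and the slopes of the \(r_i\) and \(h_i\) lie in \([-1,1]\), and \(|r(x)|\le1\) for every feasible \(x\).

Assumption (A3) fixes the units in which the noise is measured. For portfolios with bounded leverage, returns, costs and loadings, it is met by a rescaling that does not depend on \(n\).

Assumption (A1) represents estimation error. In (A2), noise in the budget row is a cash flow, and noise in the factor rows is uncertainty about the exposures of the benchmark. The bounds and current holdings are not perturbed.

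### 1.4. The Result

Put \(\Lambda=1+\ln(\lambda_1/\lambda_0)\). Let \(\Xi\ge2\) bound the absolute values of \(\lambda_1\), \(1/\lambda_1\), the \(l_i\) and \(u_i\), the entries of \(B\), and the optimal value at \(\lambda_1\) for all possible \(\mu\) and \(c\). An *operation* is an arithmetic operation, comparison or square root on real numbers, or the drawing of a random index.

**Theorem 1.** *Assume (A1)–(A3). With probability one, the algorithm of §§2–3 computes the exact solution of (1) for all \(\lambda\in[\lambda_0,\lambda_1]\). The expected number of pivots is at most \(12\,\nu n\varphi\Lambda\sqrt{k\psi}\). The expected number of operations, including those needed to find the first portfolio, is*

\[
O\!\left(\nu^2k^{9/2}\varphi\,\psi^{1/2}\Lambda\; n\log^2(2\nu n)\;+\;\nu k^3n\log\Xi\right).\tag{2}
\]

*The implied constant is absolute, and the algorithm need not know \(\varphi\), \(\psi\) or \(\Xi\).*

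The output is incremental, since printing \(n\) holdings at each of \(n\) corners would itself take quadratic time. It gives the mean and risk at each corner, and the security that changes status there. If there are \(K\) corners, any holding at any point of the path can be recovered in \(O(k+\log(K+2))\) operations.

Because \(\Lambda\) is logarithmic, the range may be taken very wide. Let \(V=g+\frac12|y|^2\). By optimality, the portfolio at \(\lambda_0\) is within \(2\lambda_0\) of the least possible \(V\). The portfolio at \(\lambda_1\) is within \(\Delta/\lambda_1\) of the greatest possible \(r\), where \(\Delta\) is the range of \(V\) on the full frontier.

Perold raised the choice between solving parametrically and solving at a few values of \(\lambda\). For fixed \(k,\nu,\varphi,\psi\), Theorem 1 says that the parametric solution costs only logarithmic factors more than reading the data.

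### 1.5. Existing Approaches

Large-scale parametric methods include those of Perold (1984), Jacobs, Levy and Markowitz (2005), Hirschberger, Qi and Steuer (2010), and Schmelzer (2026). They examine all securities at each pivot. Dynamic convex hulls permit polylogarithmic ratio tests in up to three dimensions (Chan 2010), which here means \(k\le2\). In higher dimensions, general ray shooting structures (Agarwal and Matoušek 1995) reduce the cost of \(n\) pivots only to \(n^{2-\Theta(1/k)}\). We know of no earlier nearly linear bound for the exact path with general \(k\).

A *single* separable quadratic program with a fixed number of constraints can be solved in linear time (Megiddo and Tamir 1993). Single low-rank programs can be solved approximately in nearly linear time (Gu, Song and Zhang 2023). Approximate paths are studied by Giesen et al. (2012).

Exact paths can be exponentially long (Gärtner, Jaggi and Maria 2012). Probabilistic bounds on the number of pivots are known for regression quantiles (Portnoy 1991), the simplex method (Spielman and Teng 2004, Bach and Huiberts 2025) and the lasso (Li and Singer 2018). The closest models to ours are those of Kelner and Spielman (2006) and Bach et al. (2026), who leave the matrix of a linear program unperturbed. These bounds count pivots but do not lower the cost of each.

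Several of our tools have precedents. Discarding constraints by sampling goes back to Clarkson (1995), and inferring signs from a sample appears in Kane et al. (2017). Lemma 4 is the leverage score argument of Cohen et al. (2015). Mangoubi and Vishnoi (2019) postpone the inspection of distant constraints in a random walk. The threshold argument of §5.2 is in the style of Beier and Vöcking (2006), and the rounding in §2.3 is in the style of Spielman and Teng (2003).

## 2. The Algorithm

During an exchange pivot the portfolio moves while \(\lambda\) stands still. At a vertex the reverse happens. We therefore use a parameter that moves in both cases. Define

\[
\Phi(c,\theta)=\min\left\{g(x)+\tfrac12|y|^2+\tfrac12\lambda_1x_0^2:\ (x,y)\text{ feasible in (1)},\ r(x)+x_0\ge\theta\right\}.\tag{3}
\]

This function is convex, and is quadratic on each of finitely many polyhedra, since partial minimization preserves these properties (Rockafellar and Wets 1998, Chapter 11). Put \(\kappa=k+1\). The subgradients of \(\Phi\) are the vectors

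\[
z=(-\pi,-\rho,\lambda)\in R^\kappa,
\]

where \(\pi,\rho,\lambda\) are multipliers for the equations, the turnover constraint and the return constraint.

The optimal \(x_0\) is unique and \(\lambda=\lambda_1x_0\). Hence \(\lambda=\partial\Phi/\partial\theta\) is continuous, nondecreasing and piecewise affine in \(\theta\). For \(\lambda>0\), the optimality conditions of (3) are those of (1) together with

\[
\theta=r(x)+\lambda/\lambda_1 .
\]

It thus suffices to solve (3) on the interval \(U=\{\theta:\lambda_0\le\lambda(\theta)\le\lambda_1\}\). By (A3), \(U\subset[-1,2]\). Optimality of the slack security gives \(\rho\ge\lambda\mu_n>0\), so on \(U\) all \(\kappa\) constraints hold with equality.

An optimal \(x_i\) minimizes over \([l_i,u_i]\) the convex function

\[
L_i(x_i)=g_i(x_i)-z\cdot\big(A_ix_i,\ h_i(x_i),\ r_i(x_i)\big),
\]

where \(A_i\) is column \(i\) of \(A\). Since \(\lambda,\rho>0\), this function has a strict kink at every interior breakpoint.

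**Definition 1.** An *end* \(e\) is a piece of some security \(i\) together with one of its endpoints \(p_e\). Let \(g'_e,h'_e,r'_e\) be the slopes at \(p_e\), taken from within the piece, and let \(v_e=(A_i,h'_e,r'_e)\). The *wall* of \(e\) is the affine function

\[
S_e(z)=g'_e-v_e\cdot z ,
\]

which is the corresponding one-sided derivative of \(L_i\). The end is *critical* if \(x_i=p_e\) and \(S_e(z)=0\). A *corner* is a value \(\theta\in U\) at which some end is critical.

There are \(N\le2\nu n\) walls, and they do not change during the computation.

The *state* of \(x\) records, for each security, the breakpoint or open piece in which it lies. Let \(\alpha\), \(\beta\) and \(\gamma\) index the securities at breakpoints, in curved pieces and in linear pieces, respectively. For \(i\in\beta\) and either end \(e\) of its piece,

\[
x_i=p_e-S_e(z)/g_i''. \tag{4}
\]

For \(i\in\gamma\) the walls of its piece vanish. Also \(y=-B^T\pi\). Substitution into the constraints gives

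\[
\begin{bmatrix}H&V_\gamma\\V_\gamma^T&0\end{bmatrix}
\begin{bmatrix}z\\x_\gamma\end{bmatrix}
=\begin{bmatrix}(c,\theta)-f\\ g'_\gamma\end{bmatrix},
\qquad
H=\operatorname{diag}(BB^T,0,1/\lambda_1)+\sum_{i\in\beta}\frac{v_iv_i^T}{g_i''}.\tag{5}
\]

Here \(v_i\) is the vector \(v_e\) of the piece occupied by \(i\), and \(V_\gamma\) has columns \(v_i\), \(i\in\gamma\). The vector \(f\) is a sum of one term per security, each depending only on that security's state.

### 2.1. A Generic Iteration

Suppose we know the state that is optimal just below the current \(\theta\).

1. Solve (5) for \(z\) and \(x_\gamma\) as affine functions of \(\theta\).
2. Lower \(\theta\) tentatively until a member of \(\gamma\) reaches an endpoint of its piece, or \(\lambda\) reaches \(\lambda_0\), or \(\theta\) reaches \(-2\). Call the resulting multiplier vector \(w\).
3. (*Ratio test.*) Among the walls that are nonzero at the current \(z\), find the first to vanish on the segment from \(z\) to \(w\). If there is one, shorten the step to that point.
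4. Take the step, and stop if \(\lambda=\lambda_0\). Otherwise switch the security that blocked the step. If it was in a piece, fix it at the endpoint reached. If it was at a breakpoint, release it into the piece whose wall vanished. Update \(H\) and \(f\).

At each corner we record \(\theta\), \(z\), \(x_\gamma\) and the switch. The mean is \(\theta-\lambda/\lambda_1\). The risk is updated from \(dV=\lambda\,dr\), in which \(\lambda\) and \(r\) are affine along each step. Individual holdings follow from binary search, interpolation and (4).

### 2.2. Validity

To *freeze* a security is to fix it at one of its breakpoints. The multipliers of a frozen version of (1) do not depend on the expected returns of the frozen securities. Each feasible frozen problem has its own \(\Phi\) and \(U\subset[-1,2]\), although its turnover constraint may be slack.

**Lemma 1.** *The following hold with probability one.*

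*(a) For every \(\lambda>0\), the multipliers are unique in (1) and in every feasible frozen problem. At an optimum of (1), the constraint columns of \(y\) and of the securities in \(\beta\cup\gamma\) span \(R^k\).*

*(b) For \(\theta\in U\), the vectors \(v\) of the linear pieces whose walls vanish are linearly independent. At \(\lambda_1\) they remain so when their last coordinates are deleted. The solution \(x(\theta),z(\theta)\) is unique, continuous and piecewise affine.*

*(c) For an end \(e\) of security \(i\), freeze \(x_i\) at \(p_e\). If this is feasible, let \(T_e(\lambda)\) be the value of \(\mu_i\) that makes \(S_e\) vanish at the frozen multipliers. The number \(K_e\) of corners at which \(e\) is critical is finite, and is at most the number of roots of \(T_e(\lambda)=\mu_i\) in \([\lambda_0,\lambda_1]\). Exactly one end is critical at each corner, and none is critical at \(\lambda_0\) or \(\lambda_1\).*

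*Proof.* (a) On the points with a given state, the map \((x,y)\mapsto(Ax+By,h(x))\) is affine. There are finitely many states, so almost surely \(c\) lies in no image of dimension less than \(k\). If the turnover constraint is tight, the stated columns therefore span \(R^k\), and their stationarity equations determine \((\pi,\rho)\). If it is slack, then \(\rho=0\) and the same argument applies to \(b\). The exceptional set of \(c\) does not depend on \(\mu\).

(b) Because kinks are strict, each security has at most one linear piece with vanishing walls. Fix a set \(Z\) of linear pieces of distinct securities. Let \(\Pi\) be the orthogonal projection of \(R^Z\) onto the space of linear dependencies among their vectors \((A_i,h'_i)\). If the walls of \(Z\) all vanish, then

\[
\lambda\,\Pi r'_Z=\Pi g'_Z .
\]

The right side is deterministic, and \(\Pi r'_Z\) has a density on the range of \(\Pi\). Almost surely, then, the equation holds for some \(\lambda>0\) only if \(\Pi=0\), or if \(\Pi\) has rank one and \(\Pi r'_Z\ne0\). In both cases the vectors \(v\) are independent. At the fixed value \(\lambda_1\), almost surely only the case \(\Pi=0\) occurs.

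Now \(z\) determines \(y\), \(x_0\) and every security without such a piece. By independence, the constraints determine the others. The solutions of the optimality conditions form a finite union of closed polyhedra, so the unique solution is continuous and piecewise affine in \(\theta\).

(c) By (a) and the same polyhedral argument, \(T_e\) is continuous and piecewise of the form \(a+a'/\lambda\). It does not depend on \(\mu_i\). If \(e\) is critical, the solution and its multipliers also solve the frozen problem, so that problem is feasible and \(T_e(\lambda)=\mu_i\).

Almost surely this equation has finitely many roots. Almost surely, too, none of them is \(\lambda_0\), \(\lambda_1\), or one of the finitely many levels at which the frozen function \(\lambda(\theta)\) is flat, since these levels do not depend on \(\mu_i\). Two corners for \(e\) with the same \(\lambda\) would produce such a level. This proves the bound on \(K_e\).

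Two ends of one security cannot be critical together, because kinks are strict. If ends of securities \(i\ne j\) are critical together, freeze both. Then \((\mu_i,\mu_j)\) lies on a piecewise smooth plane curve determined by the other data, which has probability zero. ∎

**Lemma 2.** *With probability one, the iteration follows the solution of (3) and makes one switch per corner. Apart from the ratio test, each iteration costs \(O(k^3)\). At most \(3\kappa\) walls vanish at any point of the path.*

*Proof.* Consider a solution of the homogeneous form of (5) for an optimal state. It satisfies \(z^THz=0\) and \(V_\gamma^Tz=0\). Hence \(\lambda=0\), and \((\pi,\rho)\) is orthogonal to the spanning columns of Lemma 1(a). So \(z=0\), and \(x_\gamma=0\) by Lemma 1(b). The system is therefore nonsingular, and has order at most \(2\kappa\).

If \(S_e(z)=0\), then \(p_e\) minimizes \(L_i\). The minimizers of \(L_i\) form a point or a single linear piece. So either \(e\) is critical, or it belongs to a linear piece whose closure contains \(x_i\). This gives at most \(2\kappa+1\) vanishing walls. Away from corners they are exactly the walls of the pieces occupied by \(\gamma\).

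By continuity, a security with no critical end keeps its state locally. The state is thus constant between corners, and Steps 2 and 3 find the next corner. Near a corner with critical end \(e\), its security is either at \(p_e\) or inside the piece of \(e\). Suppose the state were the same on both sides. Then, by (5), either \(S_e\) or \(x_i-p_e\) would be an affine function of \(\theta\) that vanishes at the corner and has the same strict sign on both sides. This is impossible, so the switch in Step 4 is correct. ∎

### 2.3. Getting Started

The solution at \(\lambda_1\) is found in rounds indexed by \(\Omega=4,16,256,\dots\), each value being the square of the last.

In round \(\Omega\), add \(|x|^2/(2\Omega)\) to the objective of (1). Apply \(\lceil Ck^2\log\Omega\rceil\) steps of the ellipsoid method to its Lagrangian dual, over \(|(\pi,\rho)|\le\Omega\), \(\rho\ge0\). Here \(C\) is a large absolute constant, and bisection is used if \(k=1\). Let \((\tilde x,\tilde y)\) minimize the Lagrangian at the best dual point found.

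Then solve (5) for the state of \(\tilde x\), with \(\lambda=\lambda_1\) and the return equation omitted. Accept the result if it satisfies the optimality conditions of (1). A singular system, or a state with \(|\gamma|>k\), is rejected. A dual value and gradient cost \(O(kN)\), so the round costs \(O(k^3N\log\Omega)\).

**Lemma 3.** *The expected cost of this procedure is \(O\big(k^3N(k\log N+\log(\Xi\varphi\psi))\big)\).*

*Proof.* Write \(P\) for quantities bounded by fixed polynomials in \(n,\Xi,\varphi,\psi\). Put \(\delta=\Omega^{-1/2}\), and let \(\Omega\) exceed a suitable such polynomial.

For a state \(\sigma\), let \(R_\sigma\) be the set of \((\mu,c)\) for which the optimality conditions at \(\lambda_1\) have a solution with state \(\sigma\), with \(\rho>0\) and with no critical end. These conditions are linear equations and strict linear inequalities in \((x,y,\pi,\rho,\mu,c)\). Hence \(R_\sigma\) is convex.

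Now let \(\sigma\) be the true state. At every point of \(R_\sigma\) the optimum is unique. Indeed, a second optimum minimizes the same Lagrangian, so it can differ only within the pieces occupied by \(\gamma\), whose columns are independent by Lemma 1(b).

We claim that the round succeeds if

1. \(c\) is at distance at least \(\delta\) from the boundary of its cube;
2. \(\mu_n\ge\delta\) for the slack security;
3. \(R_\sigma\) contains the \(\ell_1\) ball of radius \(\delta\) about \((\mu,c)\).

The modified optimal value is convex in \(c\) and bounded by \(P\) on the cube. By condition 1, its multipliers have norm at most \(P/\delta\le\Omega\). By condition 2, they satisfy \(\rho\ge\lambda_1\delta-u_n/\Omega>0\). The modified optimum \((x^*,y^*)\) therefore meets all \(k\) constraints with equality. It follows that the dual gradient has norm at most \(P\Omega\) on the search region, and that the dual function has range at most \(P\Omega^2\) there.

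On a ball or half-ball, \(O(k^2\log(1/\epsilon))\) ellipsoid steps reduce the error to \(\epsilon\) times the range (Bubeck 2015, Theorem 2.4). The dual error is thus at most \(\Omega^{-3}\). This error equals the Lagrangian at \((x^*,y^*)\) minus its minimum. Strong convexity then gives

\[
|(\tilde x,\tilde y)-(x^*,y^*)|\le\sqrt2/\Omega .
\]

Now \((\tilde x,\tilde y)\) solves (1) exactly for the data

\[
\tilde\mu=\mu-\tilde x/(\Omega\lambda_1),\qquad \tilde c=(A\tilde x+B\tilde y,\ h(\tilde x)).
\]

These are within \(P/\Omega\le\delta\) of \((\mu,c)\) in the \(\ell_1\) norm. By condition 3, \(\tilde x\) has state \(\sigma\). The reduced system for \(\sigma\) is nonsingular, as in Lemma 2, and the claim follows.

Conditions 1 and 2 fail with probability at most \((2k\psi+\varphi)\delta\). For condition 3, vary one coordinate of \((\mu,c)\) and fix the rest. A state with no critical end is determined by the signs of the walls. The walls are affine in at most \(\kappa\) unknowns, namely \((\pi,\rho)\) and the varying coordinate, so they have at most \((2N+1)^\kappa\) sign patterns. Each corresponding set \(R_\sigma\) meets the coordinate line in an interval. Hence a step of \(\pm\delta\) along this line leaves the set of the true state with probability at most \(2\delta\max(\varphi,\psi)(2N+1)^\kappa\). If no coordinate step leaves it, convexity gives condition 3.

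There is therefore an \(\Omega_0=P\cdot(2N+1)^\kappa\) such that every round with \(\Omega\ge\Omega_0^4\) fails with probability at most \(\Omega^{-1/4}\). The cost bound doubles from round to round, so the expected total is \(O(k^3N\log\Omega_0)\). ∎

## 3. A Sampled Implementation

Only the ratio test still involves all the securities. We now show how to perform it exactly while seldom inspecting most of the walls.

### 3.1. Guards

Put \(s=8\kappa\) and \(\eta=s^{-1/2}\le\frac14\). Let \(\mathcal L\) be a list of walls and \(\bar z\) the current point. Let \(\mathcal L^\circ\) consist of the members that are nonzero at \(\bar z\), and for these put \(\bar v_e=v_e/|S_e(\bar z)|\).

Draw \(s\) *guards* \(e_1,\dots,e_s\) independently and uniformly from \(\mathcal L^\circ\). A wall \(e\in\mathcal L^\circ\) is *covered* if

\[
\bar v_e=\sum_j a_j\bar v_{e_j}\quad\text{for some } a \text{ with } |a|\le1 .
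\]

After \(O(\kappa^3)\) preprocessing, this least squares condition can be tested in \(O(\kappa^2)\) per wall. The *region* of the guards is the convex set

\[
\big\{z:\ |S_{e_j}(z)-S_{e_j}(\bar z)|<\eta\,|S_{e_j}(\bar z)|,\quad j=1,\dots,s\big\}.
\]

**Lemma 4.** *No covered wall vanishes in the region. With probability at least \(\frac12\), at least half of \(\mathcal L^\circ\) is covered.*

*Proof.* For a covered wall and \(z\) in the region, the Cauchy–Schwarz inequality gives \(|\bar v_e\cdot(z-\bar z)|<\sqrt s\,\eta=1\). This is the first assertion.

Next draw \(s+1\) vectors \(\bar v\) and make them the rows of a matrix. Let \(Q\) be the orthogonal projection onto its column space. Then \(\bar v_j=\sum_iQ_{ji}\bar v_i\) and \(\sum_{i\ne j}Q_{ji}^2=Q_{jj}-Q_{jj}^2\). If \(Q_{jj}\le\frac12\), row \(j\) is therefore a combination of the others with squared coefficient norm \(Q_{jj}/(1-Q_{jj})\le1\).

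Since the trace of \(Q\) is at most \(\kappa\), at most \(2\kappa\) rows have \(Q_{jj}>\frac12\). By symmetry, the expected uncovered fraction of \(\mathcal L^\circ\) is at most \(2\kappa/(s+1)<\frac14\). Markov's inequality completes the proof. ∎

### 3.2. The Ratio Test

We keep nested lists \(\mathcal L_0\supset\mathcal L_1\supset\cdots\), where \(\mathcal L_0\) contains all the walls. To *build from level \(\ell\)* at the current point, proceed as follows. If \(|\mathcal L_\ell|<12\kappa\), it is the last list. Otherwise draw sets of guards until at least half of \(\mathcal L_\ell^\circ\) is covered. Let \(\mathcal L_{\ell+1}\) consist of all members of \(\mathcal L_\ell\) that are not covered, and build from level \(\ell+1\).

At most \(3\kappa\) walls vanish at the current point, so \(|\mathcal L_{\ell+1}|\le\frac34|\mathcal L_\ell|\). There are thus \(O(\log N)\) levels, and building from level \(\ell\) has expected cost \(O(\kappa^2|\mathcal L_\ell|)\). We begin by building from level 0, and we keep the current point inside every region.

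The ratio test for a segment from \(z\) to \(w\) is:

1. Scan the last list, and shorten \(w\) to the first wall met.
2. Visit the other levels in decreasing order of \(\ell\). If \(w\) is outside the region of level \(\ell\), scan \(\mathcal L_\ell\) and shorten \(w\) to the first wall met.
3. Move to \(w\). If any list was scanned in Step 2, rebuild from the smallest such level \(\ell^*\).

If \(w\) is inside the region of level \(\ell\), then so is the whole segment, and by Lemma 4 it meets no wall of \(\mathcal L_\ell\setminus\mathcal L_{\ell+1}\). By induction the answer is exact. In particular, *the path does not depend on the guards*.

The final \(w\) is outside the region of level \(\ell^*\): either the scan at that level left \(w\) unchanged, or it moved \(w\) onto a covered wall. It is inside the regions of all smaller levels. So \(\ell^*\) is the smallest level whose region excludes the new point.

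### 3.3. Amortized Cost

Let \(z_0,z_1,\dots,z_{K+1}\) be the multipliers at \(\lambda_1\), at the \(K\) corners, and at \(\lambda_0\). For the analysis only, choose for each \(j\) a set \(E_j\) of at most \(q\) *exempt* walls, including those that vanish at \(z_j\).

A *move* of wall \(e\) is an interval of indices \([j,j']\) with \(e\notin E_j\) and

\[
|S_e(z_{j'})-S_e(z_j)|\ge\eta\,|S_e(z_j)| .\tag{6}
\]

Let \(W_e\) be the largest number of moves of \(e\) with disjoint interiors, and let \(W=\sum_eW_e\).

**Theorem 2.** *For every fixed instance satisfying the conclusions of Lemma 2, the expected cost of all the ratio tests is*

\[
O\Big(\kappa^2N+\kappa^3\log N\,\big[W+(q+1)(K+1)\big]\Big).
\]

*Proof.* The first build costs \(O(\kappa^2N)\). Each test costs \(O(\kappa^2\log N)\), plus an expected \(O(\kappa^2|\mathcal L_{\ell^*}|)\) if there is a rebuild. It remains to bound the sum of the sizes \(|\mathcal L_{\ell^*}|\).

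An *epoch* of level \(\ell\) is the lifetime of one set of its guards. Consider an epoch that begins at \(z_j\), and condition on everything done before its guards are drawn. This fixes its list \(\mathcal L\). It also fixes the last index \(\bar j\) up to which the path stays in the regions of all smaller levels.

For \(e\in\mathcal L^\circ\), let \(j_e\le\infty\) be the first \(j'>j\) that satisfies (6). Let \(F(i)\) be the fraction of \(\mathcal L^\circ\) with \(j_e\le i\), and let \(j^*\) be the least \(j_e\) among the guards. The epoch ends with \(\ell^*=\ell\) exactly when \(j^*\le\bar j\). The guards are a uniform sample conditioned on an event of probability at least \(\frac12\), so

\[
\Pr(j^*\le i)\le2sF(i)\quad\text{for every } i .
\]

We claim that

\[
\Pr(j^*\le\bar j)\le8s\;\mathbb E\,F(\min(j^*,\bar j)).\tag{7}
\]

If \(F(\bar j)\le1/(4s)\), then \(j^*>\bar j\) with probability at least \(\frac12\). The expectation is then at least \(F(\bar j)/2\), and (7) follows. Otherwise let \(i\le\bar j\) be the first index with \(F(i)>1/(4s)\). Then \(j^*\ge i\) with probability at least \(\frac12\), so the right side of (7) is at least one.

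The quantity \(|\mathcal L^\circ|F(\min(j^*,\bar j))\) is at most \(q\) plus the number of walls that make a move within the epoch. The epochs of one level have disjoint interiors, and there are at most \(K+2\) of them. Also \(|\mathcal L|\le\frac43|\mathcal L^\circ|\). Multiplying (7) by \(|\mathcal L|\) and summing over epochs shows that each level contributes \(O(s[W+q(K+1)])\) to the expected sum of sizes. There are \(O(\log N)\) levels. ∎

## 4. Minimum Transaction Sizes

Suppose that security \(i\) must either stay at its current holding \(x_i^0\) or lie outside an interval \((l_i^0,u_i^0)\) around it. Perold (1984, §4) replaces the residual variance by its chords over \((l_i^0,x_i^0)\) and \((x_i^0,u_i^0)\). This adds at most three breakpoints and keeps \(g_i\) convex, so the new problem is again of the form (1).

**Corollary.** *Under (A1)–(A3), the solution path of the linearized problem on \([\lambda_0,\lambda_1]\) is computed within the expected bound (2). With probability one, at most \(k+1\) securities violate their minimum trading sizes at any point of it.*

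*Proof.* The first statement is Theorem 1. A security in violation lies strictly inside one of the two intervals, where \(g_i\) is affine. We take the transactions cost and turnover to be affine on each of these intervals, as they are for proportional costs. (Any other schedule may first be replaced there by its chords, which changes no value at a permitted holding.) The security then belongs to \(\gamma\), and \(|\gamma|\le\kappa\) by Lemma 1(b). ∎

The count \(k+1=m+t+2\) is Perold's, and what is new is the time bound. As in his paper, the disjunctive problem itself is solved only approximately.

## 5. Computational Effort

It remains to bound \(K\), \(q\) and \(W\).

### 5.1. A Curvature Bound

Fix \(\mu\), and let \(\Phi\) belong to (3) or to a frozen version of it. Integrals over \(U\) are taken to be zero when the frozen problem is infeasible. For almost every feasible \(c\), the vector \(z=\nabla\Phi\) is continuous and piecewise affine on \(U\), and the Hessian \(\Phi''\) exists at all but finitely many of its points.

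Let \(S=a-v\cdot z\), with \(a\) constant and \(|v|_\infty\le1\). Since \(\Phi''\) is positive semidefinite and its last diagonal entry is \(d\lambda/d\theta\),

\[
\Big|\frac{dS}{d\theta}\Big|\le\big(v^T\Phi''v\big)^{1/2}\Big(\frac{d\lambda}{d\theta}\Big)^{1/2}.\tag{8}
\]

**Lemma 5.** *For every integrable function \(\omega\ge0\) on the real line,*

\[
\mathbb E_c\int_U\omega(S)\,v^T\Phi''v\;d\theta\le4k\psi\int\omega .
\]

*Proof.* We may assume \(v\ne0\). Let \(\mathcal B\) be the product of the cube with \([-1,2]\). The left side is at most \(\psi^k\) times the integral of \(\omega(S)v^T\Phi''v\) over the part of \(\mathcal B\) where \(\Phi\) is finite.

Along almost every line \(\xi+\zeta v\), convexity makes \(S\) nonincreasing in \(\zeta\), with derivative \(-v^T\Phi''v\) except at finitely many points. The integral with respect to \(\zeta\) is therefore at most \(\int\omega\).

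Integrating over the lines multiplies this by \(|v|\) times the volume of the projection of \(\mathcal B\) along \(v\). That product equals \(\sum_j|v_j|\) times the volume of the facet normal to axis \(j\), which is at most \(\psi^{-k}+3k\psi^{1-k}\). Finally, \(1+3k\psi\le4k\psi\). ∎

### 5.2. The Number of Pivots

**Lemma 6.** *Let \(e\) be an end of security \(i\). For almost every value of the other expected returns, the conditional expectation of \(K_e\) is at most \(6\varphi\Lambda\sqrt{k\psi}\).*

*Proof.* Freeze \(x_i\) at \(p_e\), and replace \(\mu_i\) by a fixed possible value \(\mu_i^0\). Let \(S\) be the wall of \(e\) along the path of this problem. Then \(T_e=\mu_i^0+S/\lambda\). By (A3), \(|\mu_i-\mu_i^0|\le2\).

The number of roots of \(T_e=\mu_i\), integrated over a range of \(\mu_i\), equals the variation of \(T_e\) within that range. Lemma 1(c) and (A1) therefore give

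\[
\mathbb E K_e\le\varphi\,\mathbb E_c\int_{|S|\le2\lambda}\Big|d\frac S\lambda\Big|
\le\varphi\,\mathbb E_c\int_{|S|\le2\lambda}\frac{|dS|}{\lambda}+2\varphi\Lambda .
\]

Take \(\omega(S)=1/\max(\lambda_0,|S|/2)\) for \(|S|\le2\lambda_1\), and zero elsewhere. Then \(\int\omega=4\Lambda\), and \(1/\lambda\le(\omega(S)/\lambda)^{1/2}\) whenever \(|S|\le2\lambda\). By (8), the Cauchy–Schwarz inequality and Lemma 5, the last expectation is at most

\[
(16k\psi\Lambda)^{1/2}\Big(\int_{\lambda_0}^{\lambda_1}\frac{d\lambda}\lambda\Big)^{1/2}\le4\Lambda\sqrt{k\psi}.\qquad∎
\]

Summing over the \(N\le2\nu n\) ends gives the pivot bound of Theorem 1.

### 5.3. Near Misses

A wall may make many moves without ever being reached, so Lemma 6 does not bound \(W\). We first show that few walls can be small at the same time.

We can write \(S_e(z)/\lambda=a_e\cdot\xi+\chi'_e-\mu_i\), where \(\xi=(1,\pi,\rho)/\lambda\in R^\kappa\), and \(a_e\) and \(\chi'_e\) are deterministic. Let \(M(\delta)\) be the maximum, over all \(\xi\in R^\kappa\), of the number of securities with an end satisfying

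\[
|a_e\cdot\xi+\chi'_e-\mu_i|\le\delta.\tag{9}
\]

This depends only on \(\mu\). Put \(M_0=\kappa(1+\ln(2N+1))\).

**Lemma 7.** \(\mathbb E\,M(\delta)\le M_0+4\delta\varphi N\).

*Proof.* The inequalities (9) that hold at a maximizing \(\xi\) define a nonempty polyhedron. A minimal face of it is an affine subspace, obtained by making at most \(\kappa\) of the \(2N\) one-sided inequalities into equations. The maximum is therefore attained at the least-norm point of one of at most \((2N+1)^\kappa\) such subspaces.

Each of these points depends on at most \(\kappa\) of the \(\mu_i\). Given those, the other securities are counted independently, with total mean at most \(2\delta\varphi N\). Hence

\[
\mathbb E\exp M(\delta)\le(2N+1)^\kappa\exp(\kappa+4\delta\varphi N),
\]

and Jensen's inequality gives the result. ∎

Set \(\varepsilon=\min\{1,M_0/(\varphi N)\}\). Declare \(e\) exempt at \(z_j\) if \(|S_e|\le2\varepsilon\lambda\) there. We may then take \(q=2\nu M(2\varepsilon)\), and Lemma 7 gives \(\mathbb E\,M(2\varepsilon)\le9M_0\).

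**Lemma 8.** \(\mathbb E\,W=O\big(kN\Lambda\sqrt{\nu\varphi\psi}\,\log(\varphi N)\big)\).

*Proof.* Along the solution path define

\[
\Gamma=\sum_e\int_{|S_e|>\varepsilon\lambda}\frac{|dS_e|}{|S_e|}.
\]

Follow a move from its start until the wall has first changed by the fraction \(\eta\). The algorithm never increases \(\lambda\), so \(|S_e|>\varepsilon\lambda\) throughout this stretch. The stretch contributes at least \(\eta/(1+\eta)\) to \(\Gamma\). Thus \(W\le2\sqrt s\,\Gamma\).

Take \(\omega(S)=\min(1/|S|,\lambda_1/S^2)\) for \(|S|>\varepsilon\lambda_0\), and zero elsewhere. Then

\[
\int\omega=2\big(\Lambda+\ln(1/\varepsilon)\big)=O(\Lambda\log(\varphi N)).
\]

For \(|S|>\varepsilon\lambda\) we have

\[
\frac1{S^2}=\omega(S)\max\Big(\frac1{|S|},\frac1{\lambda_1}\Big)\le\frac{\omega(S)}{\lambda}\max\Big(\frac\lambda{|S|},1\Big).\tag{10}
\]

Group the walls by the size of \(|S_e|/\lambda\). At every point of the path,

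\[
\sum_{e:\,|S_e|>\varepsilon\lambda}\max\Big(\frac\lambda{|S_e|},1\Big)\le Y,
\qquad
Y=N+\sum_{j\ge0:\ 2^j\varepsilon<1}\frac{2\nu M(2^{j+1}\varepsilon)}{2^j\varepsilon}.
\]

By Lemma 7, each term of the last sum has expectation at most \(18\nu\varphi N\). So \(\mathbb E\,Y=O(\nu\varphi N\log(\varphi N))\).

Now use (8) and (10), and apply the Cauchy–Schwarz inequality to the expectation, sum and integral together:

\[
\mathbb E\,\Gamma\le
\Big(\sum_e\mathbb E\int_U\omega(S_e)\,v_e^T\Phi''v_e\,d\theta\Big)^{1/2}
\Big(\mathbb E\,Y\int_{\lambda_0}^{\lambda_1}\frac{d\lambda}\lambda\Big)^{1/2}.
\]

Lemma 5, applied for each fixed \(\mu\), bounds the first bracket by \(4k\psi N\int\omega\). Hence \(\mathbb E\,\Gamma=O(N\Lambda\sqrt{k\nu\varphi\psi}\log(\varphi N))\), and the lemma follows. ∎

### 5.4. Proof of Theorem 1

Correctness follows from Lemmas 1–3, and the pivot bound from Lemma 6.

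To apply Theorem 2 we need the expectation of the product \(qK\). Let \(M_i\) be the value of \(M(2\varepsilon)\) when security \(i\) is ignored. It depends only on the other expected returns, and \(M_i\le M(2\varepsilon)\le M_i+1\). For an end \(e\) of security \(i\), the conditional bound of Lemma 6 gives

\[
\mathbb E[M(2\varepsilon)K_e]\le\mathbb E[(M_i+1)K_e]\le(9M_0+1)\,6\varphi\Lambda\sqrt{k\psi}.
\]

Summing over the ends,

\[
\mathbb E[(q+1)(K+1)]=O\big(\nu k^{3/2}\varphi\psi^{1/2}\Lambda N\log N\big).
\]

By Lemma 8, \(\mathbb E\,W\) obeys the same bound, since \(\sqrt\varphi\log(\varphi N)=O(\varphi\log N)\). By Theorem 2, the ratio tests therefore have expected cost

\[
O\big(\nu k^{9/2}\varphi\psi^{1/2}\Lambda N\log^2N\big).
\]

This dominates the \(O(k^3)\) other operations per pivot. It also dominates the cost in Lemma 3, except for the term \(k^3N\log\Xi\). Substituting \(N\le2\nu n\) gives (2). ∎

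### 5.5. Is Noise in the Right-Hand Side Needed?

**Proposition.** *For each fixed \(k\ge2\) there are instances with \(c=0\), \(\nu=1\), \(\varphi=2\) and \([\lambda_0,\lambda_1]=[1,4]\) that satisfy (A1) and (A3), and whose solution paths have at least a constant times \(n^k\) segments for every outcome of \(\mu\).*

*Proof.* Rörig, Witte and Ziegler (2009, Theorem 1.2) construct \((k+1)\)-dimensional zonotopes with \(n\) generators that have a central plane section with order \(n^k\) vertices. Write this polygon as

\[
\{(p\cdot\xi,\ p'\cdot\xi):\ \xi\in[-1,1]^n,\ \bar A\xi=0\},
\]

where \(\bar A\) has \(k-1\) rows. A quarter of the vertices have exposing directions in a common quadrant. After a linear change of coordinates in the plane, each of these uniquely minimizes \(p\cdot\xi-\zeta\,p'\cdot\xi\) over the polygon for some \(\zeta\in[1,2]\). Rescale so that \(|p'|_1\le\frac12\) and the entries of \(\bar A\) lie in \([-1,1]\).

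Take holdings \(x=\delta\xi\) and one more security \(x_{n+1}\in[-1,1]\). Impose the \(k\) constraints \(\bar Ax=0\) and \(p'\cdot x-\delta x_{n+1}=0\). Let \(g=p\cdot x/\delta\), and let all expected returns be uniform on \([\frac12,1]\), with no transactions costs. For small \(\delta\), (A3) holds and the objective is

\[
p\cdot\xi-\lambda\mu_{n+1}\,p'\cdot\xi+O(n\delta).
\]

As \(\lambda\) traverses \([1,4]\), the product \(\lambda\mu_{n+1}\) covers \([1,2]\). By taking \(\delta\) small we make the projection of the solution path pass as close as we like to each selected vertex. No three vertices are collinear, so one segment accounts for at most two of them. ∎

Thus (A2) cannot simply be dropped from Theorem 1. We do not claim that the exponents of \(k\), \(\varphi\) and \(\psi\) in (2) are best possible, and we have not tested the method in floating point arithmetic.
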